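\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Sol}{\mathbb{S}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\sign}{sign}

\title{An Asymptotically Sharp Convergence Condition and Faster Rates for
Safeguarded Accelerated Proximal ADMM on Structured Cardinality Penalized Problems}
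\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the safeguarded accelerated proximal ADMM (SAP-ADMM) of Bian, Tao and Wu for the capped-$\ell_1$ relaxation of $\min_x f(Ax)+\lambda_0\|Dx\|_0$, where $f$ is convex and Lipschitz continuous. The method is known to converge, at rate $O(1/k)$ or $o(1/k)$, if $f$ is level-bounded and the relaxation parameter $\nu$ and the penalty parameter $\lambda_p$ satisfy $\nu<\lambda_0/(3\lambda_p)$. We prove convergence of the unmodified method for $\nu<\lambda_0/((1+\gamma^{-1/2})\lambda_p)$, where $\gamma>1$ is an explicit function of the step sizes. This covers $\nu\le\lambda_0/(2\lambda_p)$ for all admissible step sizes, and any $\nu$ in the exact relaxation range $\nu<\lambda_0/\lambda_p$ for suitable ones. A limit cycle shows that the coefficient of $\gamma^{-1/2}$ cannot be lowered. In the accelerated regime with momentum parameter $\alpha>2$, we improve the rate $o(1/k)$ to $O(k^{-1-\varepsilon})$ for semialgebraic losses. For piecewise linear-quadratic losses and an exact penalty we obtain $O(k^{-\alpha/2})$, without level-boundedness, and this exponent is attained. Finally, we give a single-loop variant that converges to a weak $d$-stationary point for every $\nu>0$. Its rate is always $o(1/k)$, and it is linear in the piecewise linear-quadratic case just mentioned.
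\end{abstract}

\section{Introduction}

Let $A\in\R^{l\times n}$, $D\in\R^{m\times n}$ and $\lambda_0>0$. Our subject is the structured cardinality penalized problem
\begin{equation}\label{scp}
\min_{x\in\R^n}\ f(Ax)+\lambda_0\|Dx\|_0.\tag{SCP}
\end{equation}
Throughout, $f:\R^l\to\R$ is convex and $L_f$-Lipschitz continuous, and $f\circ A$ is bounded below. The last condition holds whenever \eqref{scp} has a solution. Typical losses are the $\ell_1$, Huber, check and hinge losses, all of which are piecewise linear-quadratic (PLQ). A typical $D$ is a difference operator.

Extending the exact relaxation of Bian and Chen \cite{BC} for $D=I$, Bian, Tao and Wu \cite{BTW} replace \eqref{scp} by
\begin{equation}\label{pr}
\min_{x\in\R^n,\,y\in\R^m}\ F(x,y):=f(Ax)+\lambda_p\|Dx-y\|+\lambda_0\Phi(y),
\qquad \Phi(y):=\sum_{j=1}^m\min\Big\{1,\frac{|y_j|}{\nu}\Big\},
\tag{SCP$_{\mathrm{PR}}$}
\end{equation}
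with $\lambda_p,\nu>0$. Suppose that $\nu<\lambda_0/\lambda_p$ and that the exact penalty condition
\begin{equation}\label{ep}
D\text{ has full row rank}\quad\text{and}\quad \lambda_p>\|A\|L_f/\sigma_{\min}(D^\top)\tag{EP}
\end{equation}
holds. Then the weak $d$-stationary points of \eqref{pr} are exactly the pairs $(x,Dx)$ in which $x$ is a \emph{$\nu$-strong local minimizer} of \eqref{scp}, that is, a local minimizer with $|(Dx)_j|\notin(0,\nu)$ for all $j$ \cite[Proposition~2.8 and Corollary~2.15]{BTW}.

The classical analyses of nonconvex ADMM \cite{BN20,LP} require a smooth loss and do not cover \eqref{pr}. For convex problems, Sun et al.\ \cite{SYZZ} combined ADMM with the Halpern iteration \cite{Lieder} and the fast Krasnosel'ski\u{\i}--Mann (KM) iteration \cite{BCF,BN23}, and obtained the rates $O(1/k)$ and $o(1/k)$. The SAP-ADMM algorithm of \cite{BTW} carries these schemes over to \eqref{pr}. It applies each ADMM step to one convex branch of $\Phi$, and it falls back on the Halpern iteration when the branch changes too often. Its convergence theorem \cite[Theorem~3.9]{BTW} assumes that
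\begin{equation}\label{old}
\nu<\frac{\lambda_0}{3\lambda_p}\quad\text{and}\quad f\text{ is level-bounded}.
\end{equation}
It states that the iterates converge to a weak $d$-stationary point, and that the objective gap and the KKT residual are $O(1/k)$. They are $o(1/k)$ if the momentum parameter $\alpha$ exceeds $2$ and acceleration is never switched off. The companion paper \cite{TWB} obtains the same two rates for a two-phase restarted method, for $D=I$ with box constraints and $\nu<\lambda_0/(L_f\|A\|)$.

Two questions remain. First, \eqref{old} covers only one third of the range $\nu<\lambda_0/\lambda_p$. The factor $3$ ensures that, from some iteration on, a component of $y$ that has fallen below $\nu$ can never grow again. For larger $\nu$ this monotonicity is lost, and a different argument is needed. Second, the rate $o(1/k)$ does not reflect the size of $\alpha$, although the experiments in \cite{BTW} use $\alpha=15$. For Nesterov-type gradient methods, growth conditions give rates that improve with $\alpha$ \cite{ADLR,SBC}. Rates under error bounds are also available for the Halpern iteration \cite{BGBS} and its restarted forms \cite{LCYW,LY,PR}. We do not know of a corresponding published result for the fast KM iteration without restarts.

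Our contributions are the following.
\begin{itemize}
\item We prove that SAP-ADMM, without any modification, converges when $\nu<\lambda_0/((1+\gamma^{-1/2})\lambda_p)$, with $\gamma>1$ given by \eqref{gamma}. Level-boundedness is replaced by solvability of the final convex branch, which is necessary for convergence and automatic for PLQ losses (Theorem~\ref{main}). The proof allows components to leave and re-enter the support, and shows that each round trip uses up a fixed amount of a bounded energy. The result becomes false if $\gamma^{-1/2}$ is replaced by $c\gamma^{-1/2}$ for any $c<1$ (Theorem~\ref{cycle}).
\item In the regime where \cite{BTW} obtains $o(1/k)$, we obtain $O(k^{-1-\varepsilon})$ for semialgebraic losses and $O(k^{-\alpha/2})$ for PLQ losses under \eqref{ep}. The exponent $\alpha/2$ cannot be improved (Proposition~\ref{lower}).
\item We remove the restriction on $\nu$ altogether by testing each change of branch against the current residual. For level-bounded or PLQ losses, the resulting method converges at rate $o(1/k)$ on every run. It converges linearly for PLQ losses under \eqref{ep} (Theorem~\ref{allnu}).
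\end{itemize}

Section~\ref{sec2} collects the properties of a single ADMM step. Section~\ref{sec3} analyzes SAP-ADMM, and Section~\ref{sec4} proves the two sharpness statements. Section~\ref{sec5} treats arbitrary $\nu$, and Section~\ref{sec6} concludes.

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean and spectral norms and $\proj$ for the Euclidean projection. For convex $h$, $\prox_h(v)$ is the minimizer of $h+\|\cdot-v\|^2/2$. With $\M$ defined in \eqref{M}, we put $\langle w,w'\rangle_\M=\langle w,\M w'\rangle$, and $\dist$ always refers to the norm $\|\cdot\|_\M$. The relation $a_k\asymp b_k$ means $a_k=O(b_k)$ and $b_k=O(a_k)$. Constants denoted by $C$ do not depend on $k$, but may depend on the data and on the run.

\section{Convex branches and the proximal ADMM step}\label{sec2}

In this section, we describe the convex branches of \eqref{pr} and then derive the estimates for one ADMM step that are used later.

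\subsection{Preliminaries}

For $d\in\{0,1,-1\}^m$ define the convex functions
\[
\Phi^d(y)=\sum_{j=1}^m\Big(\frac{|y_j|-d_jy_j}{\nu}+|d_j|\Big),\qquad
F^d(x,y)=f(Ax)+\lambda_p\|Dx-y\|+\lambda_0\Phi^d(y).
\]
Our labels $0,1,-1$ are the labels $1,2,3$ of \cite{BTW}. Let $d(y)_j=\sign(y_j)$ if $|y_j|\ge\nu$, and $d(y)_j=0$ otherwise. Then $\Phi(y)=\min_d\Phi^d(y)=\Phi^{d(y)}(y)$. Since $F^d$ is finite and convex, the stationarity notion of \cite{BTW,PRA} can be stated as follows.

\begin{definition}
A point $u=(x,y)$ is a \emph{weak $d$-stationary point} of \eqref{pr} if it minimizes $F^d$ for some $d$ with $\Phi^d(y)=\Phi(y)$.
\end{definition}

\begin{lemma}\label{exist}
If $f$ is level-bounded or PLQ, then every $F^d$ has a minimizer.
\end{lemma}

\begin{proof}
The level-bounded case is \cite[Lemma~3.5]{BTW}, whose proof does not use the rank of $D$. Let $f$ be PLQ, and put $\psi(q)=\inf_x\{f(Ax)+\lambda_0\Phi^d(Dx-q)\}$. The function in braces is PLQ and bounded below, so the infimum is attained by the Frank--Wolfe theorem, applied on each piece. Moreover, $\psi$ is finite, convex and bounded below. Hence $\psi+\lambda_p\|\cdot\|$ has a minimizer, and so does $F^d$.
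\end{proof}

\subsection{Properties of one step}

Write $u=(x,y)$, $\xi=(\eta,\mu)\in\R^l\times\R^m$ and $w=(u,\xi)$. For $\rho,\beta>0$ let
\begin{equation}\label{M}
B=\begin{pmatrix}A&0\\ D&-I\end{pmatrix},\qquad
\M=\begin{pmatrix}\beta I&B^\top\\ B&\rho^{-1}I\end{pmatrix}.
\end{equation}
As in \cite{BTW}, the step sizes are always \emph{admissible}, meaning that $\beta>\rho\|B\|^2$, or equivalently $\M\succ0$. The proximal ADMM step on branch $d$ maps $w$ to $T_dw=\bar w=(\bar x,\bar y,\bar\eta,\bar\mu)$, where
\begin{equation}\label{step}
\begin{aligned}
\bar p&=\prox_{f/\rho}(Ax+\eta/\rho),&\bar\eta&=\eta+\rho(Ax-\bar p),\\
\bar q&=\prox_{\lambda_p\|\cdot\|/\rho}(Dx-y+\mu/\rho),&\bar\mu&=\mu+\rho(Dx-y-\bar q),\\
\bar x&=x-\big(A^\top(2\bar\eta-\eta)+D^\top(2\bar\mu-\mu)\big)/\beta,\quad&
\bar y&=\prox_{\lambda_0\Phi^d/\beta}\big(y+(2\bar\mu-\mu)/\beta\big).
\end{aligned}
\end{equation}
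The iterates in \cite{BTW} have two further components $p,q$. We omit them because they do not enter \eqref{step}. Put $r=w-\bar w$ and $\bar g=\beta(y-\bar y)+2\bar\mu-\mu$. The optimality conditions in \eqref{step} and direct substitution give
\begin{equation}\label{incl}
\bar\eta\in\partial f(\bar p),\quad \bar\mu\in\lambda_p\partial\|\bar q\|,\quad
\bar g\in\lambda_0\partial\Phi^d(\bar y),\qquad
\M r=\begin{pmatrix}B^\top\bar\xi+(0,\bar g)\\ (\bar p,\bar q)-B\bar u\end{pmatrix}.
\end{equation}
In particular $\|\bar\eta\|\le L_f$ and $\|\bar\mu\|\le\lambda_p$, and the $y$-block of the last identity reads
\begin{equation}\label{yrow}
\beta r_y-r_\mu=\bar g-\bar\mu.
\end{equation}
With $h_d(x,y)=\lambda_0\Phi^d(y)$, the KKT residual of the step is
\[
R=\big(\bar u-\prox_{h_d/\beta}(\bar u-B^\top\bar\xi/\beta),\ B\bar u-(\bar p,\bar q)\big).
\]
The residual of \cite{BTW} has two more blocks, which vanish by \eqref{incl}.

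The step sizes enter our convergence condition through the number
\begin{equation}\label{gamma}
\gamma:=\frac\beta\rho-\beta\,\big\|D(\beta I-\rho A^\top A)^{-1}D^\top\big\|.
\end{equation}
Minimizing $\|w\|_\M^2$ first over $\eta$ and then over $x$ gives
\begin{equation}\label{schur}
\beta\|w\|_\M^2\ge\|\beta y-\mu\|^2+(\gamma-1)\|\mu\|^2,
\end{equation}
and shows that $\gamma-1=\min\{\beta\|w\|^2_\M:\|\mu\|=1\}$. Minimizing over $u$ instead gives $\beta\|w\|_\M^2\ge(\beta/\rho-\|B\|^2)\|\xi\|^2$. Therefore
\begin{equation}\label{gammalow}
\gamma\ge1+\beta/\rho-\|B\|^2>1.
\end{equation}

For $d=d'$, item (i) below is the usual proximal point interpretation of ADMM; see \cite{SYZZ}.

\begin{lemma}\label{onestep}
There are a point $w^\circ$ and constants $C_0,C_1$, independent of $d$ and $w$, for which the following hold.
\begin{itemize}
\item[(i)] If primes refer to a second step $\bar w'=T_{d'}w'$, then
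$\langle r-r',\bar w-\bar w'\rangle_\M\ge\langle\bar g-\bar g',\bar y-\bar y'\rangle$.
In particular, $T_d$ is firmly nonexpansive in $\|\cdot\|_\M$. The $u$-components of its fixed points are exactly the minimizers of $F^d$.
\item[(ii)] $\|w-tr-w^\circ\|_\M^2\le\|w-w^\circ\|_\M^2+C_0$ for all $t\in(0,2]$.
\item[(iii)] With $\bar F=f(\bar p)+\lambda_p\|\bar q\|+\lambda_0\Phi^d(\bar y)$, we have, for every $u'$,
\[
\|R\|+|\bar F-F^d(\bar u)|\le C_1\|r\|_\M,\qquad
F^d(\bar u)-F^d(u')\le C_1(1+\|\bar u-u'\|)\|r\|_\M.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Insert \eqref{incl} in the left-hand side. The terms containing $B$ cancel, and $\langle(\bar p,\bar q)-(\bar p',\bar q'),\bar\xi-\bar\xi'\rangle\ge0$ by monotonicity. If $d=d'$, the right-hand side is nonnegative. By \eqref{step}, $w=T_dw$ holds if and only if
\begin{equation}\label{kkt}
\eta\in\partial f(Ax),\quad \mu\in\lambda_p\partial\|\cdot\|(Dx-y),\quad
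\mu\in\lambda_0\partial\Phi^d(y),\quad A^\top\eta+D^\top\mu=0.
\end{equation}
These are the optimality conditions of $F^d$.

(ii) The function $v(p)=\inf_xf(Ax+p)$ is finite, convex and constant on the range of $A$. Take $\eta^\circ\in\partial v(0)$. Then $A^\top\eta^\circ=0$, and $f(p)\ge v(0)+\langle\eta^\circ,p\rangle$ for all $p$. Let $w^\circ=(0,0,\eta^\circ,0)$. Both $\Phi^d$ and $\|\cdot\|$ are minimized at $0$, so \eqref{incl} yields
\[
\langle r,\bar w-w^\circ\rangle_\M=\langle\bar g,\bar y\rangle+\langle\bar\mu,\bar q\rangle+\langle\bar\eta-\eta^\circ,\bar p\rangle
\ge f(\bar p)-f(0)-\langle\eta^\circ,\bar p\rangle\ge v(0)-f(0).
\]
Since $\|w-tr-w^\circ\|_\M^2=\|w-w^\circ\|_\M^2-2t\langle r,\bar w-w^\circ\rangle_\M-t(2-t)\|r\|_\M^2$, we may take $C_0=4(f(0)-v(0))$.

(iii) We have $\bar u=\prox_{h_d/\beta}(\bar u+(0,\bar g)/\beta)$, so the first block of $R$ has norm at most $\|B^\top\bar\xi+(0,\bar g)\|/\beta$. The first inequality now follows from \eqref{incl} and Lipschitz continuity. The three subgradient inequalities give
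\[
F^d(u')\ge\bar F+\langle B^\top\bar\xi+(0,\bar g),u'-\bar u\rangle+\langle\bar\xi,B\bar u-(\bar p,\bar q)\rangle.
\]
This gives the second inequality, by \eqref{incl} and $\|\bar\xi\|\le L_f+\lambda_p$.
\end{proof}

We say that $T_d$ has an \emph{error bound with exponent $\vartheta\in(0,1]$} at $w^*\in\Fix T_d$ if $\dist(w,\Fix T_d)\le C\|w-T_dw\|_\M^\vartheta$ for all $w$ near $w^*$.

\begin{lemma}\label{eb}
Let $w^*\in\Fix T_d$. If $f$ is semialgebraic, an error bound holds at $w^*$ with some exponent. If $f$ is PLQ and \eqref{ep} holds, it holds with $\vartheta=1$.
\end{lemma}

\begin{proof}
In the first case, $\dist(\cdot,\Fix T_d)$ and $\|(I-T_d)(\cdot)\|_\M$ are continuous semialgebraic functions with the same zeros. The claim is then the \L ojasiewicz inequality on a closed ball \cite[Corollary~2.6.7]{BCR}.

In the second case, \eqref{kkt} and \eqref{ep} give $\|\mu^*\|<\lambda_p$, and hence $Dx^*=y^*$. Thus $\bar q=0$ for all $w$ near $w^*$. Proximal mappings of convex PLQ functions are piecewise affine \cite[Proposition~12.30]{RW}, so $T_d$ agrees near $w^*$ with a piecewise affine map $\widetilde T$. Polyhedral multifunctions are locally upper Lipschitz \cite{Rob}. Applied to $(I-\widetilde T)^{-1}$ at $0$, this gives $\dist(w,\Fix\widetilde T)\le C\|w-\widetilde Tw\|_\M$ near $w^*$. A point of $\Fix\widetilde T$ nearest to $w$ lies within $2\|w-w^*\|_\M$ of $w^*$, so it belongs to $\Fix T_d$ when $w$ is close to $w^*$.
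\end{proof}

\section{Convergence analysis of SAP-ADMM}\label{sec3}

In this section, we analyze the following algorithm, which is Algorithm~3.1 of \cite{BTW} in our notation. We do not need the restriction $\|\mu^0\|<\lambda_p$ imposed there.

\begin{algo}[SAP-ADMM \cite{BTW}]\label{alg1}
Choose $\alpha\ge2$, $t\in(0,2]$, a positive integer $N_{\max}$, admissible $\rho,\beta$, and $w^0$. Set $d^0=d(y^0)$ and $\hat w^0=w^0$. For $k=0,1,\dots$:
\begin{description}
\item[Step 1.] Compute $\bar w^k=T_{d^k}w^k$, $r^k=w^k-\bar w^k$ and $d^{k+1}=d(\bar y^k)$.
\item[Step 2.] If $(\alpha,t)=(2,1)$, or if $N_{\max}$ trials have been rejected, set
\begin{equation}\label{hal}
\hat w^{k+1}=\bar w^k,\qquad w^{k+1}=\frac1{k+2}w^0+\frac{k+1}{k+2}\bar w^k.
\end{equation}
\item[Step 3.] Otherwise form the trial
\begin{equation}\label{fkm}
\hat w^{k+1}=w^k-tr^k,\qquad
w^{k+1}=w^k+\frac{\alpha}{2(k+\alpha)}(\hat w^{k+1}-w^k)+\frac{k}{k+\alpha}(\hat w^{k+1}-\hat w^k).
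\end{equation}
Keep it if it leads to $d^{k+2}=d^{k+1}$. If it does not, reject it and use \eqref{hal}.
\end{description}
\end{algo}

Every run ends in one of two regimes. In the \emph{accelerated regime}, all late iterations use \eqref{fkm}, and we set $(\sigma,\tau)=(\alpha/2,t)$. In the \emph{Halpern regime}, all late iterations use \eqref{hal}, and we set $(\sigma,\tau)=(1,1)$. Eliminating $w^0$ from two consecutive instances of \eqref{hal} gives \eqref{fkm} with $(\alpha,t)=(2,1)$. So in both regimes there is $K$ such that \eqref{fkm} holds for $k\ge K$ with $(2\sigma,\tau)$ in place of $(\alpha,t)$.

The following condition replaces the first part of \eqref{old}.

\begin{assumption}\label{ass}
The relaxation parameter satisfies $\displaystyle \nu<\frac{\lambda_0}{(1+\gamma^{-1/2})\lambda_p}$.
\end{assumption}

Define
\[
e^k=w^k-\hat w^k,\qquad z^k=w^k+\frac k\sigma e^k,\qquad
Q_k=\tau^2\|r^k\|_\M^2-2\tau\langle r^k,e^k\rangle_\M.
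\]
The next lemma shows that $z^k$ acts as a moving anchor. Relations of this kind between momentum and anchoring appear in \cite{BCF,TD,YZ}. For $\sigma=1$, $Q_k$ is a rescaling of the known potential of the Halpern iteration \cite{Dia,PR}. We need these tools while the branch is still changing.

\begin{lemma}\label{energy}
We have $\|e^k\|_\M^2=O(1/k)$. For $k\ge K$, we also have $Q_k\ge-\|e^k\|_\M^2$ and
\begin{gather}
w^{k+1}=\frac{\sigma z^k+(k+\sigma)\hat w^{k+1}}{k+2\sigma},\qquad
z^{k+1}=\frac{(k+\sigma+1)z^k+(\sigma-1)\hat w^{k+1}}{k+2\sigma},\label{convex}\\
Q_{k+1}\le\frac{k}{k+2\sigma}Q_k-\tau(2-\tau)\|r^{k+1}-r^k\|_\M^2
-2\tau\langle\bar g^{k+1}-\bar g^k,\bar y^{k+1}-\bar y^k\rangle.\label{Q}
\end{gather}
\end{lemma}

\begin{proof}
Let $v^k=\hat w^{k+1}-\hat w^k=e^k-\tau r^k$, so that $Q_k=\|v^k\|_\M^2-\|e^k\|_\M^2$. From \eqref{fkm},
\begin{equation}\label{boost}
(k+2\sigma)(w^{k+1}-w^k)=(k+\sigma)v^k-\sigma e^k,\qquad
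(k+2\sigma)e^{k+1}=(k+\sigma)e^k-\sigma v^k.
\end{equation}
The last expression equals $\sigma(z^k-\hat w^{k+1})$, which gives \eqref{convex}. Subtracting the squared norms of the two identities in \eqref{boost}, we get
\[
\|w^{k+1}-w^k\|_\M^2-\|e^{k+1}\|_\M^2=\frac k{k+2\sigma}Q_k.
\]
Expanding $\|v^{k+1}\|_\M^2=\|w^{k+1}-w^k-\tau(r^{k+1}-r^k)\|_\M^2$ and using Lemma~\ref{onestep}(i) gives \eqref{Q}. Both formulas in \eqref{convex} are convex combinations. By Lemma~\ref{onestep}(ii), $\max\{\|w^k-w^\circ\|_\M^2,\|z^k-w^\circ\|_\M^2\}$ therefore grows by at most $C_0$ per iteration. Hence $e^k=\sigma(z^k-w^k)/k=O(k^{-1/2})$.
\end{proof}

The last term in \eqref{Q} can increase $Q_k$ when the branch changes. The central step of the paper is to show that such increases are outweighed by the dissipation.

\begin{lemma}\label{finite}
Under Assumption~\ref{ass}, there is $\bar d$ such that $d^k=\bar d$ for all large $k$.
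\end{lemma}

\begin{proof}
In the accelerated regime this is the acceptance rule. We therefore consider the Halpern regime, in which $w^k=\bar w^{k-1}+e^k$ for large $k$ and $e^k\to0$. Put $\kappa=\lambda_0/(\nu\lambda_p)$ and $\chi=\kappa-1$. Assumption~\ref{ass} says that $\chi>0$ and $\gamma\chi^2>1$.

\emph{Step 1: a bound on the total dissipation.} Fix a coordinate $j$ and set
\[
Y_k=\frac{\beta\bar y_j^k}{\lambda_p},\quad U_k=\frac{\bar\mu_j^k}{\lambda_p},\quad G_k=\frac{\bar g_j^k}{\lambda_p},\quad
d_k=d_j^k,\quad h_k=Y_k-Y_{k-1},\quad\delta_k=U_k-U_{k-1}.
\]
By the definition of $\bar g^k$ and \eqref{incl},
\begin{equation}\label{scalar}
h_k=U_k+\delta_k-G_k+\epsilon_k,\qquad |U_k|\le1,\qquad G_k\in\kappa(\partial|Y_k|-d_k),
\end{equation}
where $\epsilon_k=(\beta e_y^k-e_\mu^k)_j/\lambda_p\to0$. In particular, $G_k$, $h_k$ and $\delta_k$ are bounded. Let
\[
s_k=(r_\mu^{k+1}-r_\mu^k)_j/\lambda_p=\delta_k-\delta_{k+1}+o(1),
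\]
and define the bounded sequence
\[
P_k=P_{k,j}=(\gamma-1)s_k^2+(G_{k+1}-G_k-\delta_{k+1})^2+2(G_{k+1}-G_k)h_{k+1}.
\]
By monotonicity of $\partial|\cdot|$, we have $P_k\ge0$ whenever $d_{k+1}=d_k$. Combining \eqref{Q}, \eqref{schur} and \eqref{yrow}, and then using $Q_k\ge-C/k$, we obtain
\[
\frac{\lambda_p^2}{\beta}\sum_{j=1}^mP_{k,j}\le\frac k{k+2}Q_k-Q_{k+1}\le Q_k-Q_{k+1}+\frac{2C}{k^2}.
\]
Since $Q_k$ is bounded below, it follows that, for every large $K_1$,
\begin{equation}\label{budget}
\sup_{K_2\ge K_1}\ \sum_{j=1}^m\sum_{k=K_1}^{K_2}P_{k,j}<\infty.
\end{equation}

\emph{Step 2: estimates for a single iteration.} Put
\[
W_k=2\delta_kh_k-h_k^2,\qquad b_k=G_k-U_{k+1}-\epsilon_{k+1},\qquad
a_k=b_k+h_k=\delta_k-\delta_{k+1}+o(1).
\]
By \eqref{scalar}, $G_{k+1}-G_k-\delta_{k+1}=-b_k-h_{k+1}$. Substitution gives
\begin{equation}\label{P}
P_k=(\gamma-1)s_k^2+b_k^2+W_{k+1}.
\end{equation}
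We also use the shifted quantity
\begin{equation}\label{V}
V_k:=(\gamma-1)s_k^2+b_k^2+W_k=(\gamma-1)s_k^2+a_k^2+2h_k(\delta_k-a_k).
\end{equation}
We claim the following.
\begin{itemize}
\item[(a)] If $d_k\ne0$, then $W_k\ge-1-o(1)$.
\item[(b)] If $d_{k+1}=-d_k\ne0$, then $P_k\ge4\kappa\chi-o(1)$.
\item[(c)] For every $k$, $V_k\ge-h_k^2/4-(2+o(1))|h_k|$.
\item[(d)] If $d_k=0$ and $h_kY_k>0$, then $V_k\ge\gamma\chi^2+2|h_k|+h_k^2-o(1)$ and $|h_k|\le3-\kappa+|\epsilon_k|$.
\end{itemize}
By symmetry it suffices to treat one sign in (a), (b) and (d).

For (a), let $d_k=1$. Then $Y_{k-1}>0$ and $G_k\le0$, so $h_k-\delta_k\ge-1-|\epsilon_k|$. If $Y_k>0$, then $G_k=0$ and $h_k-\delta_k\le1+|\epsilon_k|$. If $Y_k\le0$, then $h_k<0$ and $h_k-\delta_k<-\delta_k$. In both cases $(h_k-\delta_k)^2\le\max\{(1+|\epsilon_k|)^2,\delta_k^2\}$. Now use $W_k=\delta_k^2-(h_k-\delta_k)^2$.

For (b), let $d_k=-1$ and $d_{k+1}=1$. Then $Y_k>0$ and $G_k=2\kappa$. By \eqref{P} and (a), $P_k\ge(2\kappa-1)^2-1-o(1)=4\kappa\chi-o(1)$.

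For (c), \eqref{V} gives $V_k\ge(a_k^2-a_kh_k)+h_k(2\delta_k-a_k)$. The first term is at least $-h_k^2/4$, and $2\delta_k-a_k=U_{k+1}-U_{k-1}+o(1)$.

For (d), let $h_k,Y_k>0$. Then $G_k=\kappa$, and \eqref{scalar} gives the bound on $h_k$. With $\varsigma=1-U_{k+1}\ge0$, we have $a_k=h_k+\chi+\varsigma+o(1)$ and $\delta_{k+1}\ge-\varsigma$. Since $\gamma>1$,
\[
V_k=\gamma a_k^2+2h_k\delta_{k+1}+o(1)\ge\gamma(h_k+\chi+\varsigma)^2-2h_k\varsigma-o(1)\ge\gamma(h_k+\chi)^2-o(1).
\]
Claim (d) follows from $\gamma\chi>\sqrt\gamma>1$.

\emph{Step 3: the cost of a round trip.} Fix $\varepsilon>0$ with $4\varepsilon<\gamma\chi^2-1$ and $\varepsilon<4\kappa\chi$. Choose $K_1$ so that, for $k\ge K_1$, the $o(1)$ terms in (a)--(d) are at most $\varepsilon$ and $|\epsilon_k|\le\min\{\chi,1/2\}$. Call an integer interval $[i,i']$ with $K_1\le i<i'$ a \emph{round trip} if
\[
d_i\ne0,\qquad d_{i+1}=\dots=d_{i'}=0,\qquad d_{i'+1}\ne0.
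\]
Then $|Y_i|<\beta\nu/\lambda_p\le|Y_{i'}|$. Call $k\in[i+1,i']$ \emph{outward} if $h_kY_k>0$, and \emph{inward} otherwise. At an inward index $|Y_k|=|Y_{k-1}|-|h_k|$, and at an outward index $|Y_k|\le|Y_{k-1}|+|h_k|$. Let $N$ be the number of outward indices and $H$ the sum of $|h_k|$ over them. It follows that $N\ge1$ and $\sum_{\rm inward}|h_k|\le H$.

The last inequality in (d) gives $H\le2N$. As $N\geq1$, it also gives $\kappa<7/2$, so that $|h_k|\le7$ on $[i+1,i']$ by \eqref{scalar}. Hence
\[
\frac14\sum_{\rm inward}h_k^2\le\frac14\min\{H^2,7H\}\le N-1+\frac{H^2}N.
\]
The last inequality is clear for $N\le4$. For $N\ge5$, its right-hand side is at least $2\sqrt{4/5}\,H\ge7H/4$. Moreover, $\sum_{\rm outward}h_k^2\ge H^2/N$. Using \eqref{P} and \eqref{V}, and then (d), (c) and (a), we obtain
\begin{align*}
\sum_{k=i}^{i'}P_k&\ge\sum_{k=i+1}^{i'}V_k+W_{i'+1}\\
&\ge\Big[N(\gamma\chi^2-\varepsilon)+2H+\frac{H^2}N\Big]-\Big[(2+\varepsilon)H+N-1+\frac{H^2}N\Big]-(1+\varepsilon)\\
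&\ge N(\gamma\chi^2-1-4\varepsilon).
\end{align*}

\emph{Step 4: counting.} Let $c=\min\{\gamma\chi^2-1-4\varepsilon,\,4\kappa\chi-\varepsilon\}>0$. Distinct round trips are disjoint, and they contain no index of the type in (b), which we call a flip. Apart from at most two exceptions, each $k\in[K_1,K_2]$ with $d_{k+1}\ne d_k$ is a flip or an endpoint of a round trip contained in $[K_1,K_2]$. Since $P_k$ is bounded, and nonnegative when $d_{k+1}=d_k$, we get
\[
\sum_{k=K_1}^{K_2}P_{k,j}\ge c\cdot\#\{\text{flips and round trips of coordinate $j$ in }[K_1,K_2]\}-C.
\]
We take the same $K_1$ for all $j$. By \eqref{budget}, every coordinate has finitely many flips and round trips, and so it changes finitely often.
\end{proof}

We next study the iteration on the final branch. Item (i) below is essentially known \cite{BN23,Lieder,Xu}. We include its short proof because it also yields the estimates needed for item (ii).

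\begin{proposition}\label{tail}
Suppose that $d^k=\bar d$ for all large $k$, and let $\Sol=\Fix T_{\bar d}$.
\begin{itemize}
\item[(i)] If $\Sol\ne\emptyset$, then $w^k$ and $\bar w^k$ converge to a point $w^*\in\Sol$. Moreover, $\|r^k\|_\M=O(1/k)$, and $\|r^k\|_\M=o(1/k)$ if $\sigma>1$.
\item[(ii)] If, in addition, $T_{\bar d}$ has an error bound with exponent $\vartheta$ at $w^*$, then
\begin{equation}\label{rates}
\|r^k\|_\M=\begin{cases}
O(k^{-\sigma})&\text{if }\sigma(1-\vartheta)<1,\\
O\big((\log k/k)^{\sigma}\big)&\text{if }\sigma(1-\vartheta)=1,\\
O(k^{-1/(1-\vartheta)})&\text{if }\sigma(1-\vartheta)>1.
\end{cases}
\end{equation}
\item[(iii)] If $\Sol=\emptyset$, then $\|r^k\|_\M=O(k^{-1/2})$ and $\|u^k\|\to\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
Enlarge $K$ so that $K\ge1$ and $d^k=\bar d$ for $k\ge K$. Then \eqref{Q} gives $Q_{k+1}\le\frac k{k+2\sigma}Q_k$, and hence
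\begin{equation}\label{Qrate}
\tau^2\|r^k\|_\M^2\le2\tau\langle r^k,e^k\rangle_\M+Ck^{-2\sigma}.
\end{equation}
With Lemma~\ref{energy}, this shows $\|r^k\|_\M=O(k^{-1/2})$. So every cluster point of $w^k$ lies in $\Sol$. As $\bar\xi^k$ is bounded, (iii) follows.

(i) The set $\Sol$ is closed and convex. For every $w'\in\Sol$, firm nonexpansiveness gives $\|\hat w^{k+1}-w'\|_\M\le\|w^k-w'\|_\M$ and $\langle r^k,w^k-w'\rangle_\M\ge0$. By \eqref{convex},
\begin{equation}\label{fejer}
\max\{\|w^k-w'\|_\M,\|z^k-w'\|_\M\}\quad\text{is nonincreasing for }k\ge K.
\end{equation}
Thus the iterates are bounded and $\dist(w^k,\Sol)\to0$. Put $\Delta_k=\dist(z^k,\Sol)$ and $\theta_k=(\sigma-1)/(k+2\sigma)$. We have $\langle r^k,e^k\rangle_\M\le(\sigma/k)\langle r^k,z^k-w'\rangle_\M$ for all $w'\in\Sol$. Therefore \eqref{Qrate}, \eqref{convex} and the convexity of $\dist(\cdot,\Sol)$ give
\begin{equation}\label{key}
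\tau\|r^k\|_\M\le\frac{2\sigma\Delta_k}{k}+Ck^{-\sigma},\qquad
\Delta_{k+1}\le(1-\theta_k)\Delta_k+\theta_k\dist(w^k,\Sol).
\end{equation}
In particular $\|r^k\|_\M=O(1/k)$. We now use a standard fact. If $a_k\ge0$ and $a_{k+1}\le(1-t_k)a_k+t_kb_k$, where $t_k\in[0,1]$, $\sum t_k=\infty$ and $\limsup b_k\le0$, then $a_k\to0$.

Let $\sigma>1$. By this fact $\Delta_k\to0$, so $\|r^k\|_\M=o(1/k)$. From \eqref{convex},
\[
z^{k+1}-w^{k+1}=\frac{k+1}{k+2\sigma}(z^k-w^k+\tau r^k),
\]
and the same fact gives $z^k-w^k\to0$. Applying \eqref{fejer} to a cluster point of $w^k$ proves convergence.

Let $\sigma=1$. Then $z^k=z$ is constant. Let $w^*$ be its projection onto $\Sol$ in $\|\cdot\|_\M$. By \eqref{convex},
\[
\|w^{k+1}-w^*\|_\M^2\le\frac{k+1}{k+2}\|w^k-w^*\|_\M^2+\frac2{k+2}\langle z-w^*,w^{k+1}-w^*\rangle_\M.
\]
All cluster points lie in $\Sol$, so the inner product has nonpositive upper limit. Hence $w^k\to w^*$.

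(ii) Let $\Pi_k=\prod_{i=K}^{k-1}(1-\theta_i)^{-1}\asymp k^{\sigma-1}$ and $Z_k=1+\Pi_k\Delta_k$. For large $k$, \eqref{key} and the error bound give
\[
\|r^k\|_\M\le Ck^{-\sigma}Z_k,\qquad Z_{k+1}\le Z_k+Ck^{\sigma(1-\vartheta)-2}Z_k^\vartheta.
\]
If $\vartheta=1$, then $Z_{k+1}\le(1+Ck^{-2})Z_k$, so $Z_k$ is bounded. If $\vartheta<1$, concavity gives $Z_{k+1}^{1-\vartheta}\le Z_k^{1-\vartheta}+Ck^{\sigma(1-\vartheta)-2}$. In the three cases of \eqref{rates}, $Z_k^{1-\vartheta}$ is therefore $O(1)$, $O(\log k)$ and $O(k^{\sigma(1-\vartheta)-1})$, respectively. This proves (ii).
\end{proof}

We can now state the main result. Let $R^k$ be the KKT residual of iteration $k$. When $\bar u^k\to u^*$, define
\[
\E_k=\|R^k\|+\big|f(\bar p^k)+\lambda_p\|\bar q^k\|+\lambda_0\Phi(\bar y^k)-F(u^*)\big|+|F(\bar u^k)-F(u^*)|.
\]
The first two terms are the quantities estimated in \cite[Theorem~3.9]{BTW}.

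\begin{theorem}\label{main}
Let Assumption~\ref{ass} hold, with $D$ and $w^0$ arbitrary. Then Algorithm~\ref{alg1} has $d^k=\bar d$ for all large $k$, and its iterates converge if and only if $F^{\bar d}$ has a minimizer. This is the case if $f$ is level-bounded or PLQ. When the iterates converge, the following hold.
\begin{itemize}
\item[(i)] The common limit $u^*=(x^*,y^*)$ of $u^k$ and $\bar u^k$ is a weak $d$-stationary point of \eqref{pr}. Under \eqref{ep}, $x^*$ is a $\nu$-strong local minimizer of \eqref{scp}.
\item[(ii)] $\E_k=O(1/k)$. If $T_{\bar d}$ has an error bound with exponent $\vartheta$ at the limit, then $\E_k$ satisfies the bounds in \eqref{rates}.
\item[(iii)] In the accelerated regime with $\alpha>2$,
\[
\E_k=\begin{cases}
o(1/k)&\text{for every }f,\\
O(k^{-1-\varepsilon})\text{ for some }\varepsilon>0&\text{if $f$ is semialgebraic},\\
O(k^{-\alpha/2})&\text{if $f$ is PLQ and \eqref{ep} holds}.
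\end{cases}
\]
\end{itemize}
If $F^{\bar d}$ has no minimizer, we still have $\|R^k\|=O(k^{-1/2})$.
\end{theorem}

\begin{proof}
The opening assertions and the last one follow from Lemmas~\ref{exist}, \ref{onestep} and \ref{finite} and Proposition~\ref{tail}. Suppose that $F^{\bar d}$ has a minimizer. Then $u^*$ minimizes $F^{\bar d}$. For large $k$ we have $d(\bar y^k)=\bar d$, so $\Phi(\bar y^k)=\Phi^{\bar d}(\bar y^k)$, and in the limit $\Phi(y^*)=\Phi^{\bar d}(y^*)$. Thus $u^*$ is weak $d$-stationary. Assumption~\ref{ass} implies $\nu<\lambda_0/\lambda_p$, so the rest of (i) follows from the equivalence recalled after \eqref{ep}. By Lemma~\ref{onestep}(iii) with $u'=u^*$, we have $\E_k\le C\|r^k\|_\M$ for large $k$. Proposition~\ref{tail} and Lemma~\ref{eb} now give (ii) and (iii).
\end{proof}

\begin{remark}
By \eqref{gammalow}, Assumption~\ref{ass} holds for all admissible step sizes when $\nu\le\lambda_0/(2\lambda_p)$. Hence Theorem~\ref{main} contains \cite[Theorem~3.9]{BTW}. For an arbitrary $\nu<\lambda_0/\lambda_p$, the assumption holds as soon as
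\[
\frac\beta\rho\ge\|B\|^2+\Big(\frac{\nu\lambda_p}{\lambda_0-\nu\lambda_p}\Big)^2.
\]
For the $\ell_1$ loss under \eqref{ep} and $\alpha=15$, the rate in the accelerated regime improves from $o(1/k)$ to $O(k^{-15/2})$.
\end{remark}

\section{Sharpness of the rate and of the convergence condition}\label{sec4}

In this section, we show that neither the exponent $\alpha/2$ nor the coefficient of $\gamma^{-1/2}$ in Theorem~\ref{main} can be improved. Both examples have $l=m=n=1$.

\subsection{The exponent}

\begin{proposition}\label{lower}
Let $A=D=1$, $f(p)=\lambda_p|p-b|/2$ with $b>\nu$, $\alpha>2$ and $t\in(0,2)$. If $w^0$ is close to $w^*=(b,b,0,0)$ and different from it, then Algorithm~\ref{alg1} rejects no trial and $\|R^k\|\asymp k^{-\alpha/2}$.
\end{proposition}

\begin{proof}
Here $f$ is PLQ, \eqref{ep} holds and $w^*\in\Fix T_1$. On a small $\M$-ball about $w^*$, the step $T_1$ has $\bar p=b$, $\bar q=\bar g=0$, $\bar y>\nu$ and $R=(B^\top\bar\xi/\beta,\,B(\bar u-u^*))$. Hence $\|R\|$ and $\|r\|_\M$ are comparable on the ball by \eqref{incl}. Since $B$ is invertible, $w^*$ is the only fixed point there. By induction using \eqref{convex} with $z^0=w^0$, the iterates stay in the ball and all trials are kept. So Lemma~\ref{energy} applies with $K=0$ and $\sigma=\alpha/2$.

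Proposition~\ref{tail} and Lemma~\ref{eb} give $\|r^k\|_\M=O(k^{-\sigma})$. By \eqref{boost}, $(k+2\sigma)e^{k+1}=ke^k+\sigma tr^k$, and therefore $\|e^k\|_\M\le Ck^{-2\sigma}\sum_{i=1}^ki^{\sigma-1}=O(k^{-\sigma})$. Since $r^0\ne0$ and $r^k\to0$, some difference $r^{k+1}-r^k$ is nonzero. Applying \eqref{Q} from $k=0$ on, we see that $Q_k$ becomes negative, and then $Q_k\le-ck^{-2\sigma}$ for some $c>0$. Thus $2t\|r^k\|_\M\|e^k\|_\M\ge ck^{-2\sigma}$, which gives the lower bound.
\end{proof}

\subsection{The condition on the relaxation parameter}

We first construct a stable cycle of the $(y,\mu)$-update with $Dx$ frozen at a value $b$. It resembles a stick--slip oscillation in mechanics. Fix $0<c_1<c_2<1$. For small $\omega>0$ put
\begin{equation}\label{par}
\beta=\lambda_p=1,\qquad\rho=\omega^2,\qquad b=c_2/\omega,\qquad\kappa=1+c_1\omega,\qquad\lambda_0=\kappa\nu.
\end{equation}
Define $\Gamma_d(y,\mu)=(y^+,\mu^+)$ by
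\[
\mu^+=\proj_{[-1,1]}(\mu+\rho(b-y)),\qquad y^+=\prox_{\lambda_0\Phi^d}(y+2\mu^+-\mu),
\]
and let $\Gamma(y,\mu)=\Gamma_{d(y)}(y,\mu)$. For $d=0$ the proximal mapping is soft thresholding at level $\kappa$. For $d=1$ it maps every $s\ge-2\kappa$ to $\max\{s,0\}$.

\begin{lemma}\label{planar}
There are arbitrarily small $\omega$, and for each of them some $\nu>0$, with the following property. Let $\mu_*\in(-1,0)$ satisfy $1-\mu_*\in\rho b\,\mathbb Z$, and let $o_i=\Gamma^i(0,\mu_*)$. Then $(o_i)$ is eventually periodic, and in each period $y$ takes the value $0$ and a value larger than $b$. Moreover, there is $C$ such that, for all small $\varepsilon$, every finite or infinite sequence $(o_i')$ with $\|o_0'-o_0\|\le\varepsilon$ and $\|o_{i+1}'-\Gamma(o_i')\|\le\varepsilon$ satisfies $\|o_i'-o_i\|\le C\varepsilon$ for all $i$.
\end{lemma}

\begin{proof}
Let $\Psi$ be the map with the same $\mu^+$ and with $y^+=\max\{y+2\mu^+-\mu,0\}$. It is continuous in $(y,\mu,\omega)$. Let $y_*=(c_2-c_1)\omega$. The orbit $(y_k,\mu_k)=\Psi^k(y_*,1)$ begins with three phases.

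In the first phase $y\le b$, so $\mu$ stays at $1$ and $y$ increases by $1$ per step. After $c_2/\omega+O(1)$ steps we have $\mu=1$ and $\varphi:=\omega(y-b)\in(0,\omega]$.

In the second phase, as long as neither the projection nor the maximum is active,
\begin{equation}\label{lin}
\varphi^+=(1-2\omega^2)\varphi+\omega\mu,\qquad\mu^+=\mu-\omega\varphi.
\end{equation}
This linear map multiplies the form $\varphi^2-2\omega\varphi\mu+\mu^2=(\mu-\omega\varphi)^2+(1-\omega^2)\varphi^2$ by $1-\omega^2$. The form is initially less than $1$, so the projection is inactive until $y$ reaches $0$. The matrix of \eqref{lin} is a rotation through the angle $\omega$ up to $O(\omega^2)$. Its $i$th iterate is therefore $(\varphi,\mu)=(\sin i\omega,\cos i\omega)+O(\omega)$ for $i\le2\pi/\omega$. Since $y=0$ corresponds to $\varphi=-c_2$, the first $k$ with $y_k=0$ satisfies
\[
k\omega=c_2+\pi+\arcsin c_2+O(\omega),\qquad \mu_k=-\sqrt{1-c_2^2}+O(\omega).
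\]

In the third phase $y=0$, and $\mu$ increases by $\rho b=c_2\omega$ per step, for as long as $\mu+2c_2\omega\le0$. Hence there is an open interval $J$ such that, for all small $\omega$, every $k$ with $k\omega\in J$ belongs to this phase. The number
\[
\Theta(\omega)=k+\frac{1-\mu_k}{c_2\omega}\qquad(k\omega\in J)
\]
does not depend on $k$. It is continuous in $\omega$, because $k$ can be kept fixed locally, and it tends to infinity as $\omega\to0$. Thus $\Theta(\omega)$ is an integer for arbitrarily small $\omega$. Fix such an $\omega$, and take $\nu$ smaller than all positive values of $y$ in the first two phases.

In these two phases $d(y)=1$ and $y+2\mu^+-\mu\ge-1-O(\omega)>-2\kappa$, so $\Gamma=\Psi$ there. The $\Gamma$-orbit of $(y_*,1)$ therefore reaches a point $(0,\mu)$ with $\mu\in(-1,0)$ and $1-\mu\in\rho b\,\mathbb Z$. From any such point, $\Gamma=\Gamma_0$ adds $\rho b$ to $\mu$ and applies soft thresholding to $\mu+2\rho b$. This number lies in $[-1,1]$, so that $y$ stays at $0$, until $\mu=1-\rho b$. Then it equals $1+c_2\omega$, and the next point is $(y_*,1)$. This proves the first claim.

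The orbit has finitely many points, and none has $|y|=\nu$. So $d(y)$ is constant near each of them. By the computation in Lemma~\ref{onestep}(i), with $Dx$ replaced by the constant $b$, each $\Gamma_d$ is nonexpansive in the norm $(y^2-2y\mu+\mu^2/\rho)^{1/2}$. Near the first point of the second phase, $\Gamma$ is given by \eqref{lin} and contracts this norm by the factor $\sqrt{1-\omega^2}$. The deviation $o_i'-o_i$ is thus $O(\varepsilon)$ when the cycle is reached. Over each period its norm is multiplied by at most $\sqrt{1-\omega^2}$ and increased by $O(\varepsilon)$. The second claim follows by induction.
\end{proof}

The anchor in \eqref{hal} is strong in the early iterations. We therefore choose $f$ and $x^0$ so that $Dx^k$ arrives at $b$ only after a long delay.

\begin{theorem}\label{cycle}
For every $c\in(0,1)$, there are instances with level-bounded piecewise linear $f$, $D\ne0$, admissible step sizes, arbitrarily large $\gamma$ and
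\[
\nu<\frac{\lambda_0}{(1+c\gamma^{-1/2})\lambda_p},
\]
on which Algorithm~\ref{alg1} with $(\alpha,t)=(2,1)$, started at a suitable point with $|\mu^0|<\lambda_p$, changes branch infinitely often and does not converge.
\end{theorem}

\begin{proof}
Take $c<c_1<c_2<1$ and the parameters \eqref{par}, with $\omega<1/10$ and $\nu$ from Lemma~\ref{planar}. Choose $L\in[4b,6b]$ so that $\mu_*=-1+\rho(2b+L/2)$ satisfies $1-\mu_*\in\rho b\,\mathbb Z$. For a large integer $K$ and a small $\theta>0$, put $\Lambda=(K+1)L/2$ and
\begin{gather*}
D=\theta,\qquad A=\frac{\sqrt{1-\theta}}\omega,\qquad f(p)=\frac L{\theta A}\Big|p-\frac{Ab}\theta\Big|,\\
x^0=\frac{b-\Lambda}\theta,\qquad y^0=\eta^0=0,\qquad\mu^0=-1+\frac{c_1\omega}2.
\end{gather*}
Then $\rho A^2<1$ and $\gamma=\omega^{-2}-\theta>1$, so $\M\succ0$ by the elimination that led to \eqref{schur}. For small $\theta$ we have $\kappa>1+c\gamma^{-1/2}$, which is the stated bound on $\nu$. In the variables $X=\theta x-b$ and $H=\theta A\eta$, the step \eqref{step} becomes
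\begin{equation}\label{XH}
\begin{aligned}
\bar H&=\proj_{[-L,L]}(H+(1-\theta)X),&\quad\bar X&=X-(2\bar H-H)-\theta^2(2\bar\mu-\mu),\\
\bar\mu&=\proj_{[-1,1]}(\mu+\rho(b+X-y)),&\bar y&=\prox_{\lambda_0\Phi^d}(y+2\bar\mu-\mu),
\end{aligned}
\end{equation}
and $(X^0,H^0)=(-\Lambda,0)$.

We first run \eqref{XH} and \eqref{hal} with $\theta=0$. Then $\bar H=\proj_{[-L,L]}(X+H)$ and $\bar X+\bar H=X+H-\bar H$. Induction gives
\[
X^k+H^k=-\frac{(K+1-k)L}2,\qquad H^k=-\frac{kL}{k+1}\qquad(0\le k\le K),
\]
and then $X^{K+1}=0$ and $H^{K+1}=-\Lambda/(K+2)$. In particular, $X^k=(k+1-K)L/2-L/(k+1)$ for $k\le K$. For $k\le K-2$ we have $b+X^k<-b$. By induction, for these $k$,
\[
\mu^k\in[-1,\mu^0],\qquad\bar\mu^k=-1,\qquad|2\bar\mu^k-\mu^k|<\kappa,\qquad\bar y^k=0.
\]
Next, $X^{K-1}=O(1/K)$ and $X^K=L/2+O(1/K)$. For large $K$, the quantity $2\bar\mu^k-\mu^k$ lies in $(-1,0)$ at $k=K-1$ and $k=K$. Hence $\bar y^{K-1}=\bar y^K=0$ and $\bar\mu^K=\mu_*+O(1/K)$. The branch is $0$ throughout. For fixed $K$, these finitely many iterates therefore depend continuously on $\theta$ at $\theta=0$.

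Now let $\theta>0$ and $\psi^k=(X^k,\,H^k+\Lambda/(k+1))^\top$. Then $\psi^{K+1}\to0$ as $\theta\to0$. Whenever the projection defining $\bar H^k$ is inactive, \eqref{XH} and \eqref{hal} give
\[
\psi^{k+1}=\frac{k+1}{k+2}\left(J_\theta\psi^k-\theta^2\begin{pmatrix}2\bar\mu^k-\mu^k\\0\end{pmatrix}\right),\qquad
J_\theta=\begin{pmatrix}2\theta-1&-1\\1-\theta&1\end{pmatrix}.
\]
For $k\ge K+1$ the projection is inactive if $\psi^k$ is small, because $\Lambda/(k+1)\le L/2$. Since $J_0^2=0$, there is a norm in which $\|J_\theta\|\le1/2$ for all small $\theta$. Also $|2\bar\mu^k-\mu^k|\le3$. By induction, $\sup_{k\ge K+1}|X^k|\to0$ as $\theta\to0$.

Finally, let $o_i'=(\bar y^{K+i},\bar\mu^{K+i})$, and fix a small $\varepsilon$ in Lemma~\ref{planar}. As long as $o_i'$ is within $C\varepsilon$ of the bounded orbit $(o_i)$, the next input $(y^{K+i+1},\mu^{K+i+1})$ differs from $o_i'$ by $O(1/K)$. The next branch is $d(\bar y^{K+i})$, and \eqref{XH} is Lipschitz continuous on each branch. Thus
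\[
\|o'_{i+1}-\Gamma(o_i')\|=O(1/K)+O(|X^{K+i+1}|),
\]
with constants independent of $i$, $K$ and $\theta$. Choose first $K$ large and then $\theta$ small. By induction, Lemma~\ref{planar} gives $\|o_i'-o_i\|\le C\varepsilon$ for all $i$. So each of $|\bar y^k|<\nu$ and $\bar y^k>b$ occurs infinitely often.
\end{proof}

\begin{remark}
Theorem~\ref{cycle} shows, in particular, that \cite[Theorem~3.9]{BTW} is false if its bound on $\nu$ is simply replaced by $\nu<\lambda_0/\lambda_p$. The example does not satisfy \eqref{ep}, which is not a hypothesis for convergence there or in Theorem~\ref{main}. It also has large $\gamma$, so we do not claim that Assumption~\ref{ass} is the exact threshold for each fixed $\gamma$.
\end{remark}

\section{A variant for arbitrary relaxation parameters}\label{sec5}

In this section, we remove Assumption~\ref{ass} by changing the safeguard. A new branch is accepted only if the gain in objective value is large compared with the residual. The underlying idea is the finite termination of the DC algorithm for polyhedral problems \cite{PL}, but no subproblem has to be solved. Between changes of branch we use the restarted Halpern iteration, whose behavior under error bounds is known in convex settings \cite{LCYW,LY,PR}. Unlike the sufficient decrease test of \cite{TWB}, the test below needs no bound on $\nu$ and no knowledge of $L_f$.

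\begin{algo}\label{alg2}
Choose admissible $\rho,\beta$ and $w^0$. Set $d^0=d(y^0)$, $N=1$ and $s=0$. For $k=0,1,\dots$:
\begin{description}
\item[Step 1.] Compute $\bar w^k=T_{d^k}w^k$ and $r^k=w^k-\bar w^k$.
\item[Step 2.] If
\begin{equation}\label{test}
\lambda_0\big(\Phi^{d^k}(\bar y^k)-\Phi(\bar y^k)\big)>N(1+\|\bar u^k\|)\|r^k\|_\M,
\end{equation}
set $d^{k+1}=d(\bar y^k)$ and increase $N$ by $1$. Otherwise set $d^{k+1}=d^k$.
\item[Step 3.] If \eqref{test} held, or if $\|r^k\|_\M\le\|r^s\|_\M/2$, set $w^{k+1}=\bar w^k$ and $s=k+1$. Otherwise set
$w^{k+1}=\big(w^s+(k-s+1)\bar w^k\big)/(k-s+2)$.
\end{description}
\end{algo}

\begin{theorem}\label{allnu}
Let $\nu,\lambda_p>0$ and $D$ be arbitrary, and let $f$ be level-bounded or PLQ. Then the sequences $u^k$ and $\bar u^k$ of Algorithm~\ref{alg2} converge to a common weak $d$-stationary point of \eqref{pr}, and $\E_k=o(1/k)$. If the final branch has an error bound with exponent $\vartheta<1$ at the limit, then $\E_k=O(k^{-1/(1-\vartheta)})$. If it has one with $\vartheta=1$, in particular if $f$ is PLQ and \eqref{ep} holds, then $\E_k=O(\zeta^k)$ for some $\zeta\in(0,1)$.
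\end{theorem}

\begin{proof}
By Lemma~\ref{exist}, each $F^d$ has a minimizer $u_d$. Let $C_2=C_1(1+\max_d\|u_d\|)$. If \eqref{test} holds with $N\ge C_2$, then Lemma~\ref{onestep}(iii) gives
\[
\min F^{d^{k+1}}\le F(\bar u^k)<F^{d^k}(\bar u^k)-C_2(1+\|\bar u^k\|)\|r^k\|_\M\le\min F^{d^k}.
\]
There are finitely many branches, so \eqref{test} holds only finitely often. Let $s_0$ be the index following its last occurrence, or $s_0=0$ if it never holds. Let $\bar d=d^{s_0}$ and $\Sol=\Fix T_{\bar d}$.

Consider an epoch that starts at $s\ge s_0$, and write $i=k-s$, $\varrho=\|r^s\|_\M$ and $\Delta=\dist(w^s,\Sol)$. Firm nonexpansiveness gives $\varrho\le\Delta$. If $\varrho=0$, the iterates are constant from then on and the residual bounds below are trivial, so let $\varrho>0$. The identities of Lemma~\ref{energy} apply from $i=0$, with counter $i$, $\sigma=\tau=1$, $\hat w^s=w^s$ and $z^k=w^s$. By \eqref{Q}, we get $i\|r^k\|_\M^2\le2\langle r^k,w^s-w^k\rangle_\M$. Since $\langle r^k,w^k-w'\rangle_\M\ge0$ for $w'\in\Sol$,
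\[
i\|r^k\|_\M\le2\min\{\Delta,\|w^k-w^s\|_\M\}.
\]
Moreover, $\|w^{k+1}-w^s\|_\M\le\frac{i+1}{i+2}(\|w^k-w^s\|_\M+\varrho)$, so $\|w^k-w^s\|_\M\le i\varrho/2$ by induction. Hence $\|r^k\|_\M\le\varrho$ throughout the epoch, and the epoch has at most $4\Delta/\varrho+2\le6\Delta/\varrho$ iterations. By nonexpansiveness, the next epoch starts with residual at most $\varrho/2$.

Number these epochs by $j=0,1,\dots$, with corresponding values $\varrho_j$ and $\Delta_j$. For $w'\in\Sol$ and the start $s$ of any epoch, $\|w^k-w'\|_\M\le\|w^s-w'\|_\M$ for all $k\ge s$. As $\varrho_j\to0$, the starting points have a cluster point $w^*\in\Sol$. Therefore $w^k\to w^*$ and $\Delta_j\to0$. For $k$ in epoch $j$,
\[
k-s_0\le6\sum_{i\le j}\frac{\Delta_i}{\varrho_i},\qquad\text{so}\qquad
(k-s_0)\|r^k\|_\M\le6\sum_{i\le j}2^{i-j}\Delta_i\longrightarrow0.
\]
Under an error bound, $\Delta_i/\varrho_i\le C\varrho_i^{\vartheta-1}$. If $\vartheta<1$, this gives $k-s_0\le C\varrho_j^{\vartheta-1}$, and so $\|r^k\|_\M=O(k^{-1/(1-\vartheta)})$. If $\vartheta=1$, the epochs have bounded length, and $\|r^k\|_\M$ decays geometrically.

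Since \eqref{test} fails for $k\ge s_0$ and $N$ is then constant, $0\le\Phi^{\bar d}(\bar y^k)-\Phi(\bar y^k)\le C\|r^k\|_\M$. Thus $\Phi^{\bar d}(y^*)=\Phi(y^*)$, and $u^*$ is weak $d$-stationary. Together with Lemma~\ref{onestep}(iii), the same bound gives $\E_k\le C\|r^k\|_\M$. The statement for PLQ losses follows from Lemma~\ref{eb}.
\end{proof}

\begin{remark}
The finiteness argument does not depend on how $w^k$ is generated. One may therefore combine Step~2 of Algorithm~\ref{alg2} with the update \eqref{fkm}, never rejecting a trial. For level-bounded or PLQ losses and $\alpha>2$, Proposition~\ref{tail} then gives the rates of Theorem~\ref{main}(iii) on every run and for every $\nu>0$.
\end{remark}

\section{Conclusions}\label{sec6}

We showed that SAP-ADMM identifies a final branch whenever $\nu<\lambda_0/((1+\gamma^{-1/2})\lambda_p)$, and that it then converges exactly when this branch has a minimizer. With suitable step sizes, the condition covers the whole range $\nu<\lambda_0/\lambda_p$, and the coefficient of $\gamma^{-1/2}$ is optimal. For PLQ losses under \eqref{ep}, the rate in the accelerated regime is $O(k^{-\alpha/2})$, with an optimal exponent. A residual-based test for changing the branch removes the restriction on $\nu$ and, combined with restarts, gives linear convergence for these losses. Our rates are asymptotic, since we give no bound on the time of the last change of branch. The exact threshold for a fixed $\gamma$, and the question whether \eqref{ep} enlarges it, remain open.

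\end{document}
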